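# False Discovery Rate Control for Spatial Rejection Rules under Additive Noise with Normal Marginals and Unknown Local Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**—A spatial rejection rule judges each voxel by its own z-score and those of its neighbors. Nguyen, McLachlan, Cherbuin and Janke showed that a marginal estimate of the false discovery rate (FDR) of such a rule is asymptotically conservative under a coherency assumption. We show that positively correlated noise can reverse this inequality, and we replace coherency by an additive model. Each z-score is an effect plus stationary noise that is independent of the effects, has normal marginals, and has a dependency graph with a known degree bound. Neither joint law is otherwise known, and the noise need not be jointly normal.

From one image, we construct a finite-sample upper confidence bound on the number of false positives, valid for all voxel sets at once. For large images with negligible boundary, whose effects have bounded moments and do not accumulate near zero, the bound is asymptotically exact, uniformly over threshold rules of a given range. The associated procedure controls the FDR at every image size. For stationary ergodic effects with finite moments, it asymptotically matches the power of the marginal-FDR oracle that knows both laws, at every level above that oracle's critical level. These results rest on a new identifiability theorem for deconvolution. The bound is a theoretical construction, but we also give an explicit root-$n$ estimate for two-valued effects with known marginal parameters, positive pattern probabilities and root-$n$ pattern frequencies.

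**Index Terms**—Neuroimaging, False discovery rate, Spatial dependence, Mixture model, Deconvolution, Identifiability

## I. INTRODUCTION

In magnetic resonance imaging (MRI) studies, a hypothesis is often tested at every voxel, and errors are measured by the false discovery rate (FDR) of [2]. Let $N_{01}$ and $N_R$ be the numbers of false positives and of rejections. The false discovery proportion is $\mathrm{FDP}=N_{01}/N_R$, with $0/0=0$. The FDR is its expectation, and the marginal FDR is $m\mathrm{FDR}=\mathbb EN_{01}/\mathbb EN_R$.

Since effects tend to cluster, it was proposed in [1] to reject a hypothesis only when enough of its neighbors also look significant. The main result there (Theorem 3 of [1]) states that the average marginal local FDR of the rejected voxels converges to an upper bound on the $m$FDR. It concerns fixed thresholds and known parameters. It assumes limited dependence, constant error probabilities across voxels, and *coherency*, which says that significant neighbors make the null hypothesis less likely.

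The difficulty with coherency is that noise also clusters. A group of large z-scores may come from dependent effects or from dependent noise, and the FDR of a spatial rule depends on which explanation is correct.

Earlier work resolves this ambiguity by assumption or with extra data. Hidden Markov methods (e.g. [3]–[6]) take the z-scores to be conditionally independent. The conformal method of [7] has finite-sample control for arbitrary hidden states, under conditional independence or exchangeability. For correlated noise, optimal rules have been obtained from a known joint law [8], a known covariance matrix [9], or a specified spatial model [10]. Unknown dependence can be handled with replicated data (e.g. [11], [12]). Other methods model a smoothly varying null probability (e.g. [13], [14]). The procedures of [15] are valid under any law with a given dependency graph, but they reject only hypotheses that [2] also rejects.

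In this article, we show that the ambiguity disappears when the noise is additive and has normal marginals. If each effect has finite moments and an atom, such as the atom at zero supplied by the null hypotheses, then the law of the z-scores determines the joint law of the effects and the joint law of the noise (Theorem 2). The closest results that we know require the noise to split into independent blocks [16], or to be jointly normal with independent sources (cf. Section 6.2 of [17]). Theorem 2 restricts neither dependence structure.

For stationary, locally dependent noise, this leads to our main result, Theorem 3. It needs no coherency, homogeneity of the effects, limit on their dependence, or parametric alternative. Its estimate is conservative in finite samples, even for data-driven thresholds. Under conditions (B1)–(B3) below, the estimate is also asymptotically exact. Theorems 4–6 treat power, the empirical null, and rates. To our knowledge, no earlier method consistently estimates the FDR of spatial rules from one image with both dependence structures nonparametric. Additivity is not assumed in [1], but Section II-C shows that the assumptions made there do not allow consistent estimation.

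Several of our tools are borrowed. Maximizing a functional over a confidence set follows [19]. Bounds that hold for all sets follow [20], and our way of combining cells follows [21]. The use of window frequencies for an arbitrary fixed signal comes from [22], and the separation of convolution factors by their complex zeros appears in [23]. Lemma 7 adapts the Phragmén–Lindelöf proof of Hardy's theorem [18].

## II. SPATIAL RULES AND THE MARGINAL ESTIMATE

### A. Model

Let $\Lambda\subset\mathbb Z^3$ be a set of $n$ voxels. We observe
$$Z_i=\beta_i+\varepsilon_i,\qquad i\in\Lambda, \tag{1}$$
and put $H_i=I\{\beta_i\ne0\}$. The effects $\beta_i$ are arbitrary fixed numbers. Random effects are always taken to be independent of the noise, and are handled by conditioning. We make two assumptions.

**(A1)** The field $(\varepsilon_i)_{i\in\mathbb Z^3}$ is stationary, and $\varepsilon_i\sim N(0,1)$.

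**(A2)** There is a graph on $\mathbb Z^3$, with degrees at most a known number $\nu$, such that $\varepsilon_A$ and $\varepsilon_{A'}$ are independent whenever $A$ and $A'$ are disjoint and no edge joins them.

The graph itself need not be known. An unknown null mean and variance are treated in Section IV-A.

### B. Rejection Rule

For $d\ge0$, let $W_d=\{-d,\dots,d\}^3$, $\Lambda_d=\{i:i+W_d\subset\Lambda\}$ and $n_d=|\Lambda_d|$. A Borel set $B\subset\mathbb R^{W_d}$ defines the rejection set
$$S_B=\{i\in\Lambda_d:Z_{i+W_d}\in B\}.$$
We write $N_{01}(S)$ and $N_{11}(S)$ for the numbers of null and nonnull voxels in $S$. Let $\mathcal B(d,q)$ consist of the sets obtained by cutting each axis of $\mathbb R^{W_d}$ into at most $q$ intervals, at arbitrary places, and taking any union of the resulting rectangles.

In [1], $Z_i$ follows a two-component normal mixture with null probability $\pi_0$ and local FDR $\tau(z)=\mathbb P(H_i=0\mid Z_i=z)$. When the fitted spatial interaction is positive, the rule of [1] can be written as: reject at $i$ if
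$$\tau(Z_i)\le c_1\quad\text{and}\quad\sum_{j\in W_d\setminus\{0\}}I\{\tau(Z_{i+j})<1/2\}\ge c_2. \tag{2}$$
The log-odds of $\tau$ is at most quadratic, so this rule belongs to $\mathcal B(d,3)$ for all parameter values. The *marginal estimate* of its FDR is the average of $\tau(Z_i)$ over the rejected voxels.

### C. Limits of Coherency

We read the coherency assumption as $\mathbb P(H_i=0\mid Z_i,\ i\text{ rejected})\le\tau(Z_i)$. In this subsection, $0<c_1\le1$ and $c_2\in\{1,\dots,|W_d|-1\}$.

**Proposition 1.** *Let $\beta_i=\Delta H_i$, where $\Delta>0$ and the $H_i$ are i.i.d. with $0<\pi_0<1$. Let $\varepsilon$ be a Gaussian field satisfying (A1) and (A2), with nonsingular covariance on $W_d$. Suppose that the correlations $\rho_j=\mathbb E\varepsilon_0\varepsilon_j$, $j\in W_d\setminus\{0\}$, are nonnegative and not all zero. Then, as $n_d\to\infty$, the marginal estimate for rule (2) converges in probability to a number strictly below the $m$FDR.*

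All numbered results are proved in the appendices.

Even when coherency holds, it does not determine the $m$FDR. Let the $Z_i$ be i.i.d. from the marginal mixture of Proposition 1, let $\tau_i=\tau(Z_i)$, and let $J_i$ indicate the second condition in (2). Given $Z$, draw the $H_i$ independently with
$$\mathbb P(H_i=0\mid Z)=\tau_i-\lambda\tau_i(1-\tau_i)(J_i-\mathbb EJ_i),\qquad\lambda\in\{0,1\}.$$
Since $J_i$ is independent of $Z_i$, both laws have local FDR $\tau$. Both are stationary, finitely dependent and coherent. Their false positive probabilities differ by $\operatorname{var}(J_i)\,\mathbb E(\tau_i(1-\tau_i)I\{\tau_i\le c_1\})>0$, although $Z$ has the same law. Consistent estimation therefore needs further structure, such as (1).

## III. SPATIAL FDR CONTROL

### A. Identifiability

**Theorem 2.** *Let $\beta$ and $\varepsilon$ be independent random vectors in $\mathbb R^m$, and likewise $\beta'$ and $\varepsilon'$. Suppose that every coordinate of $\varepsilon$ and of $\varepsilon'$ is $N(0,1)$, and that every coordinate of $\beta$ has an atom and finite moments of all orders. If $\beta+\varepsilon\overset{D}{=}\beta'+\varepsilon'$, then $\beta\overset{D}{=}\beta'$ and $\varepsilon\overset{D}{=}\varepsilon'$.*

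The atom condition cannot simply be omitted. If $\beta$ and $\varepsilon$ are centered normal vectors with unit variances, then their correlation matrices can be exchanged without changing the law of the sum.

### B. False Positive Bound

Fix $0<\gamma<1$. For each $k\ge1$ with $n_k>0$, cut every axis of $\mathbb R^{W_k}$ into right-closed intervals at the multiples of $2^{-k}$ in $[-k,k]$. Let $\mathcal P_k$ be the resulting finite set of cells, and let $\mathcal U_k$ be the class of their unions. Let $\hat Q_k$ be the empirical distribution of the windows $Z_{i+W_k}$, $i\in\Lambda_k$, and put
$$D_k=|W_k|^2(\nu+1),\qquad r_k=\left[\frac{D_k\{(|\mathcal P_k|+k+1)\log2+\log(1/\gamma)\}}{2n_k}\right]^{1/2}.$$

A *candidate* is a pair $(G,C)$ of probability laws on $\mathbb R^{W_k}$ such that $C$ has $N(0,1)$ marginals. Here $G$ describes the effects and $C$ the noise. Let $G^0$ be the restriction of $G$ to $\{b:b_0=0\}$, without renormalization. The candidates that fit the data form the set
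$$\mathcal C_k=\Big\{(G,C):\max_{B\in\mathcal U_k}|\hat Q_k(B)-(G*C)(B)|\le r_k\Big\}.$$
For $S\subset\Lambda$ and $A\in\mathcal P_k$, let $n_A(S)$ count the voxels $i\in S\cap\Lambda_k$ with $Z_{i+W_k}\in A$. Define
$$U_k(S)=|S\setminus\Lambda_k|+n_kr_k+\sup_{(G,C)\in\mathcal C_k}\sum_{A\in\mathcal P_k}\min\{n_A(S),\,n_k(G^0*C)(A)\}, \tag{3}$$
and
$$\hat N_{01}(S)=\min\Big\{|S|,\ \min_kU_k(S)\Big\}. \tag{4}$$
Levels with $\mathcal C_k=\emptyset$ are left out of the minimum.

### C. Theoretical Justification

For the asymptotic statements, we consider a sequence of problems with $n\to\infty$. The domain, the effects, the noise law, $\nu$ and $\gamma$ may all change with $n$, subject to the following conditions.

**(B1)** $n_k/n\to1$ for each $k$, $\gamma\to0$, and $(\nu+1)\log(1/\gamma)=o(n)$.

**(B2)** $\sup_nn^{-1}\sum_{i\in\Lambda}|\beta_i|^r<\infty$ for each $r\ge1$.

**(B3)** $\lim_{t\downarrow0}\limsup_nn^{-1}\sum_{i\in\Lambda}I\{0<|\beta_i|<t\}=0$.

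**Theorem 3.** *Assume (A1) and (A2), and let the effects be fixed.*

*(a) For every $\Lambda$ and every array of effects,*
$$\mathbb P\big(N_{01}(S)\le\hat N_{01}(S)\text{ for all }S\subset\Lambda\big)\ge1-\gamma.$$

*(b) Under (B1)–(B3), for every $d$ and $q$,*
$$\sup_{B\in\mathcal B(d,q)}n^{-1}\big|\hat N_{01}(S_B)-N_{01}(S_B)\big|\xrightarrow{P}0.$$

*(c) Under (B1)–(B3), let $B=B_n\in\mathcal B(d,q)$ be nonrandom, with $\liminf_n\mathbb E|S_B|/n>0$. Then $\hat N_{01}(S_B)/|S_B|-m\mathrm{FDR}\xrightarrow{P}0$ and $m\mathrm{FDR}-\mathrm{FDR}\to0$.*

Part (b) is uniform in $B$. It therefore covers rule (2) when the parameters, the thresholds and a bounded range are all chosen from the same image. A suitable $\gamma$ in (B1) exists whenever $\nu=o(n)$. Conditions (B2) and (B3) do not involve the spatial arrangement of the effects. They hold for every pattern of the values $0$ and $\Delta$, including the block patterns simulated in [1].

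### D. FDR Control

For $\gamma<\alpha<1$, let $\hat S$ be a largest set $S\subset\Lambda$ such that
$$\hat N_{01}(S)\le(\alpha-\gamma)|S|, \tag{5}$$
with ties broken by a fixed ordering. The empty set always satisfies (5).

When the effects form a stationary random field, let $\tau_\infty=\mathbb P(H_0=0\mid Z_j,\ j\in\mathbb Z^3)$. The oracle power (cf. [3], [8]) is
$$\Pi(\alpha)=\sup\{\mathbb E((1-\tau_\infty)\delta):\ \mathbb E((\tau_\infty-\alpha)\delta)\le0\}, \tag{6}$$
where $\delta$ ranges over measurable $[0,1]$-valued functions of the whole field $Z$.

**Theorem 4.** *Assume (A1) and (A2).*

*(a) For every $\Lambda$ and every array of effects, $\hat S$ satisfies $\mathrm{FDR}\le\alpha$ and $\mathbb P(\mathrm{FDP}>\alpha)\le\gamma$.*

*(b) Let the noise law be fixed, and let $\beta$ be a stationary ergodic field with finite moments of all orders. Let $\Lambda=\{1,\dots,L\}^3$ with $L\to\infty$, and assume (B1) and $\mathbb P(\tau_\infty<\alpha)>0$. Then*
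$$n^{-1}\mathbb EN_{11}(\hat S)\to\Pi(\alpha).$$
*Every sequence of procedures with $\mathbb EN_{01}\le\alpha\mathbb EN_R+o(n)$ has $\limsup_nn^{-1}\mathbb EN_{11}\le\Pi(\alpha)$, even if it uses the laws of $\beta$ and $\varepsilon$.*

The comparison class contains all procedures with $m\mathrm{FDR}\le\alpha$, and all those with $\mathbb P(\mathrm{FDP}>\alpha)\to0$. We do not claim optimality among procedures that control only the mean of the FDP, since these can gain power by letting the FDP fluctuate (cf. [8], [24]).

## IV. ESTIMATION OF PARAMETERS AND QUANTITIES

### A. Empirical Null

Following [25] and [1], suppose now that the marginal law in (A1) is $N(\mu_0,\sigma_0^2)$, where $\mu_0$ and $\sigma_0>0$ are fixed and unknown. Suppose that at least $\underline\pi n$ hypotheses are null, for a known $\underline\pi>0$. Redefine a candidate by requiring that all marginals of $C$ equal one nondegenerate normal law, and that $G(b_0=0)\ge\underline\pi-(n-n_k)/n$.

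**Theorem 5.** *With these changes, Theorems 3(a) and 4(a) remain true. Theorems 3(b) and 3(c) remain true under any one of the following further conditions:*

*(i) $\underline\pi>1/2$;*

*(ii) all effects are nonnegative, and candidates must also satisfy $G(b_0\ge0)=1$;*

*(iii) no weak limit point of the empirical distribution of the effects has an atom other than zero.*

*Under any one of (i)–(iii), Theorem 4(b) remains true if $\mathbb P(\beta_0=0)>\underline\pi$.*

Conditions (ii) and (iii) cover additive models with the marginal mixture of [1], when the alternative variance is respectively equal to or larger than the null variance.

### B. Spatial Model

We now give an explicit estimate. Return to $N(0,1)$ noise, and let $\beta_i=\Delta H_i$ with $H$ stationary. As in Theorem 3 of [1], the marginal parameters $\Delta>0$ and $\pi_0=1-\pi_1\in(0,1)$ are taken as known. Fix $W=W_d$. We first recover the pattern probabilities $p_h=\mathbb P(H_W=h)$, $h\in\{0,1\}^W$.

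For $j\in W$, $A\subset W\setminus\{j\}$ and complex $s$, put $m_A(s)=\mathbb E(e^{sZ_j}\prod_{l\in A}Z_l)$. For $A\neq\emptyset$, let
$$\Psi_A(s)=\sum_{\{A_1,\dots,A_r\}}(-1)^{r-1}(r-1)!\prod_{t=1}^r\frac{m_{A_t}(s)}{m_\emptyset(s)},$$
where the sum is over the partitions of $A$. Write $\iota=\sqrt{-1}$, and let $\Gamma$ be the positively oriented circle of radius $1/\Delta$ about $s^*=\{\log(\pi_0/\pi_1)+\iota\pi\}/\Delta$. We show in Appendix A that the joint cumulant of $(H_l)_{l\in A\cup\{j\}}$ is
$$\kappa_{A\cup\{j\}}=-\frac{1}{2\pi\iota\,\Delta^{|A|}}\oint_\Gamma\Psi_A(s)\frac{\Delta e^{\Delta s}}{(e^{\Delta s}-1)^2}\,ds, \tag{7}$$
whatever the dependence in the noise.

The first-order cumulants equal $\pi_1$. The moment-cumulant formula and inclusion-exclusion then express each $p_h$ as a polynomial in the cumulants. Fix one choice of $j$ for each cumulant, and replace each $m_A$ by its average $\hat m_A$ over the windows in $\Lambda_d$. This gives an estimate $\hat p$.

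### C. FDR Estimates

For $v\in\{0,1\}^W$, let $O_v=\{z:z_l\ge0\text{ if and only if }v_l=1\}$ and $\Sigma_v=\operatorname{diag}(1-2v_l)$. When $p_v>0$, define coefficients $w_{v,a}$, $a\in\{0,1,\dots\}^W$, by the power series
$$\Big(\sum_hp_h\prod_ly_l^{|h_l-v_l|}\Big)^{-1}=\sum_aw_{v,a}y^a. \tag{8}$$
For a Borel set $B\subset\mathbb R^W$, put
$$g_p(z)=\sum_v\sum_aw_{v,a}I\{z+\Delta(\Sigma_va-v)\in B\cap O_v\},\qquad f_p(z)=\sum_{h:h_0=0}p_hg_p(z+\Delta h).$$
These sums are finite, since a nonzero term of $g_p(z)$ has $a_l\le|z_l|/\Delta$ for every $l$. Our estimate is
$$\tilde N_{01}=\sum_{i\in\Lambda_d}f_{\hat p}(Z_{i+W}).$$
Here we take the real part of $\hat p$, and we set $\tilde N_{01}=0$ if $\hat p$ is undefined or not positive.

**Theorem 6.** *In this setting, let the laws of $H$ and $\varepsilon$ be fixed, and assume (A1), (A2) and $n_d/n\to1$. Suppose that every $p_h$ is positive, and that the frequency of each pattern among the $H_{i+W}$, $i\in\Lambda_d$, is $p_h+O_P(n^{-1/2})$. Then, for every Borel set $B$ with $\mathbb P(Z_W\in B)>0$,*
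$$\frac{\tilde N_{01}}{|S_B|}=\mathrm{FDP}+O_P(n^{-1/2})=m\mathrm{FDR}+O_P(n^{-1/2}).$$
*When the pairs $(H_i,\varepsilon_i)$ are independent across voxels, no estimate of the FDP has error $o_P(n^{-1/2})$.*

By Chebyshev's inequality, the frequency condition holds if $H$ has a dependency graph of bounded degree. More generally, it holds if the pattern indicators have summable covariances.

## V. CONCLUSION

Under additive, stationary and locally dependent noise with normal marginals, one large image separates clustering of the effects from clustering of the noise. Under (B1)–(B3), this gives a false positive bound that is valid in finite samples and asymptotically exact, with no coherency assumption.

There are limitations. We give no efficient algorithm for (4) and no rate in Theorem 3(b), and the radii $r_k$ are far too large to be useful at present image sizes. The estimate of Theorem 6 is explicit, but it needs two-valued effects, and its cost grows at least exponentially with the window size. Model (1) excludes an alternative variance below the null variance, as was fitted to the real data in [1]. We have not carried out a numerical study.

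## APPENDIX A
## PROOF OF THEOREMS

### Proof of Proposition 1

Here $\tau$ decreases strictly from 1 to 0, so $\tau(z)<1/2$ is equivalent to $z>z^*$ for some $z^*$. Given $Z_0=z$ and $H_0=h$, we have
$$Z_j=\rho_j(z-\Delta h)+\Delta H_j+(\varepsilon_j-\rho_j\varepsilon_0),\qquad j\in W_d\setminus\{0\}.$$
The last terms form a nonsingular normal vector that is independent of $(\varepsilon_0,H)$.

Let $g_h(z)$ be the conditional probability of the second condition in (2). Changing $h$ from 1 to 0 lowers no $Z_j$. With positive probability, it raises the count in (2) from $c_2-1$ to $c_2$. Hence $g_0(z)>g_1(z)$, and
$$\mathbb E\big((I\{H_0=0\}-\tau)I\{0\text{ rejected}\}\big)=\mathbb E\big(I\{\tau\le c_1\}\tau(1-\tau)(g_0-g_1)\big)>0,$$
where all functions are evaluated at $Z_0$. By Chebyshev's inequality, the marginal estimate converges to $\mathbb E(\tau\mid0\text{ rejected})$. This is below $\mathbb P(H_0=0\mid0\text{ rejected})=m\mathrm{FDR}$. ∎

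### Proof of Theorem 2

Call $E\subset\mathbb R$ *thick* if there are $T\ge h>0$ such that every interval $[x-T,x+T]$ contains a closed interval of length $h$ lying in $E$. The following lemma is proved in Appendix B.

**Lemma 7.** *Let $F$ be entire, with $|F(x+\iota y)|\le K(1+|y|)^re^{cx^2}$ for some $K,c>0$ and some integer $r\ge0$. If $F$ is bounded on a thick set, then $F$ is constant.*

Let $\varphi,\psi,\varphi',\psi'$ be the characteristic functions of $\beta,\varepsilon,\beta',\varepsilon'$, so that $\varphi\psi=\varphi'\psi'$. Restriction to the axes shows that $\beta$ and $\beta'$ have the same marginals. This settles the case $m=1$, and it shows that $\varphi$ and $\varphi'$ have bounded derivatives of every order. By Hölder's inequality, $\psi$ and $\psi'$ are entire on $\mathbb C^m$.

Write the argument as $(s,u)$, where $s$ is the first coordinate, and fix a multi-index $a\ne0$ for $u$. The derivative $\partial_u^a\log f$ is a universal polynomial in the ratios $\partial_u^bf/f$, $0\neq b\le a$. In each of its monomials, the orders $|b|$ sum to $|a|$. Let $L_af(s)$ be the value of this polynomial at $(s,0)$, wherever $f(s,0)\ne0$. Then $L_a(fg)=L_af+L_ag$. Since $\psi(s,0)=\psi'(s,0)=e^{-s^2/2}$ has no zeros, the function
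$$F=L_a\psi'-L_a\psi$$
is entire. We verify the two hypotheses of Lemma 7.

*Growth.* Write $\varepsilon^b=\prod_{j\ge2}\varepsilon_j^{b_j}$. For $s=x+\iota y$,
$$\left|\frac{\partial_u^b\psi(s,0)}{\psi(s,0)}\right|\le e^{x^2/2}\,\mathbb E\big(|\varepsilon^b|e^{-y\varepsilon_1-y^2/2}\big).$$
Apply Hölder's inequality with exponent $t=2+y^2$ and its conjugate $t'$. The normal marginals alone give
$$\|\varepsilon^b\|_t\le(t|b|)^{|b|/2},\qquad\|e^{-y\varepsilon_1-y^2/2}\|_{t'}=e^{(t'-1)y^2/2}\le e^{1/2}.$$
The same bounds hold for $\varepsilon'$. Therefore $|F(x+\iota y)|\le K(1+|y|)^{|a|}e^{|a|x^2/2}$.

*Boundedness on a thick set.* Suppose that $\beta_1$ has an atom of mass $p>0$ at $b^*$. For every real $x$ and every $L>0$,
$$\left|\frac1{2L}\int_{x-L}^{x+L}e^{-\iota b^*s}\varphi(s,0)\,ds-p\right|\le\mathbb E\left(I\{\beta_1\ne b^*\}\min\Big\{1,\frac1{L|\beta_1-b^*|}\Big\}\right).$$
The right side does not depend on $x$, and it is below $p/2$ for large $L$. Thus every interval of length $2L$ contains a point at which $|\varphi(s,0)|\ge p/2$. By uniform continuity, $E=\{s\in\mathbb R:|\varphi(s,0)|\ge p/4\}$ is thick. On $E$, the identity $\varphi\psi=\varphi'\psi'$ gives $F=L_a\varphi-L_a\varphi'$. This is bounded on $E$, because $\varphi'(s,0)=\varphi(s,0)$.

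By Lemma 7, $F$ is constant, so all its derivatives at zero vanish. This says that $\varepsilon$ and $\varepsilon'$ have the same joint cumulants of order $(r,a)$, for all $r\ge1$ and $a\ne0$. Any coordinate can play the role of the first, and the univariate cumulants agree by assumption. Hence the entire functions $\psi$ and $\psi'$ have the same Taylor series, and they are equal. Finally, $\psi$ is nonzero on a dense subset of $\mathbb R^m$, so $\varphi=\varphi'$ by continuity. ∎

### Proof of Theorem 3

*Part (a).* At level $k$, let $G$ be the empirical distribution of the $\beta_{i+W_k}$, $i\in\Lambda_k$, and let $C$ be the law of $\varepsilon_{W_k}$. We call $(G,C)$ the true pair. Let $\hat M_k$ be the part of $\hat Q_k$ contributed by voxels with $\beta_i=0$. By stationarity, $\mathbb E\hat Q_k=G*C$ and $\mathbb E\hat M_k=G^0*C$.

Join two voxels if their windows overlap or are linked by an edge of the graph in (A2). Each voxel is joined to at most $D_k-1$ others. Greedy coloring therefore splits $\Lambda_k$ into at most $D_k$ classes, within each of which the windows are mutually independent.

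We use the following case of Theorem 2.1 of [26]. If $N$ random variables with values in $[0,1]$ can be split into $D$ classes of mutually independent variables, then their average exceeds its mean by $r$ or more with probability at most $\exp(-2Nr^2/D)$.

Apply this to $\hat Q_k(B)$ and $\hat M_k(B)$ for each of the $2^{|\mathcal P_k|}$ sets $B\in\mathcal U_k$. The total masses of both measures are nonrandom, so taking complements gives the lower deviations as well. The failure probability at level $k$ is at most $2^{-k}\gamma$. Hence, on an event $\mathcal E$ of probability at least $1-\gamma$,
$$|\hat Q_k(B)-(G*C)(B)|\le r_k,\qquad|\hat M_k(B)-(G^0*C)(B)|\le r_k \tag{9}$$
for all $k$ and all $B\in\mathcal U_k$.

On $\mathcal E$, the true pair lies in $\mathcal C_k$. For every $S$,
$$N_{01}(S)\le|S\setminus\Lambda_k|+\sum_{A\in\mathcal P_k}\min\{n_A(S),n_k\hat M_k(A)\}.$$
Replacing $\hat M_k$ by $G^0*C$ lowers the sum by at most $n_k\sum_A(\hat M_k(A)-(G^0*C)(A))^+$. This is at most $n_kr_k$, by (9) applied to the union of the cells where the difference is positive. Thus $N_{01}(S)\le U_k(S)$ for every $k$, which proves (a).

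*Part (b).* By (B1), we can choose $k=k(n)\to\infty$ so slowly that $r_k\to0$ and $n_k/n\to1$. We have $\mathbb P(\mathcal E)\to1$, and $\hat N_{01}\ge N_{01}$ on $\mathcal E$. It therefore suffices to rule out the existence of $\eta>0$, a subsequence, outcomes in $\mathcal E$, and sets $B_n\in\mathcal B(d,q)$ with
$$\hat N_{01}(S_{B_n})-N_{01}(S_{B_n})>\eta n. \tag{10}$$

Let $(G_n,C_n)$ be the true pair at level $k$. Let $(G_n',C_n')\in\mathcal C_k$ come within 1 of the supremum in (3) for $S=S_{B_n}$. Put $Q_n=G_n*C_n$ and $M_n=G_n^0*C_n$, and define $Q_n'$ and $M_n'$ likewise. Then
$$|Q_n'(B)-Q_n(B)|\le2r_k,\qquad B\in\mathcal U_k. \tag{11}$$
All sets used below depend only on the coordinates in $W_d$, so we replace each measure by its marginal on $\mathbb R^{W_d}$. We pass to further subsequences as needed.

*Step 1: limits.* By (B2), $G_n$ converges weakly to a law $G$ with finite moments of all orders. Its univariate marginals coincide, because $n_k/n\to1$. The laws $C_n$ and $C_n'$ converge to laws $C$ and $C'$ with $N(0,1)$ marginals. Thus $Q_n\to Q=G*C$, which has continuous marginals.

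Each bounded right-closed rectangle with dyadic endpoints eventually belongs to $\mathcal U_k$, so (11) gives $Q_n'\to Q$. Tightness of $Q_n'$ and $C_n'$ implies tightness of $G_n'$. Hence $G_n'\to G'$, with $G'*C'=G*C$.

If $G(b_0=0)>0$, then every marginal of $G$ has an atom, and Theorem 2 gives $(G',C')=(G,C)$. Otherwise, univariate deconvolution gives $G'(b_0=0)=G(b_0=0)=0$. In both cases,
$$(G')^0*C'=G^0*C=:M.$$

*Step 2: null parts.* Any weak limit of $(G_n')^0$ is at most $G'$ and is carried by the closed set $\{b_0=0\}$. It is therefore at most $(G')^0$, and so $M_n'\to M'$ for some $M'\le M$.

Likewise, any weak limit of $G_n^0$ is at most $G^0$. For each $t>0$, we have $\liminf_nG_n(|b_0|<t)\ge G(b_0=0)$. By (B3), it follows that $\liminf_nG_n(b_0=0)\ge G(b_0=0)$. Hence $G_n^0\to G^0$ and $M_n\to M$.

The limits $M$ and $M'$ have continuous marginals, so both convergences are uniform over rectangles, by Pólya's theorem. Each $B_n$ is a disjoint union of at most $q^{|W_d|}$ rectangles. Therefore
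$$\limsup_n\{M_n'(B_n)-M_n(B_n)\}\le0. \tag{12}$$

*Step 3: discretization.* Regard $B_n$ as a cylinder in $\mathbb R^{W_k}$. Let $B_n^-$ be the union of the cells contained in $B_n$, and let $B_n^+$ be the union of those meeting it. On each axis, at most $q-1$ grid intervals meet more than one of the intervals that define $B_n$. The marginal densities of $Q_n$ are at most 1, so
$$Q_n(B_n^+\setminus B_n^-)\le\sum_{j\in W_d}\{q2^{-k}+Q_n(|z_j|\ge k)\}\to0.$$
By (11), we also have $Q_n'(B_n^+\setminus B_n^-)\to0$. Since $M_n\le Q_n$ and $M_n'\le Q_n'$, (3) and (9) give
$$n^{-1}\hat N_{01}(S_{B_n})\le M_n'(B_n^+)+o(1)=M_n'(B_n)+o(1),$$
$$n^{-1}N_{01}(S_{B_n})\ge M_n(B_n^-)-o(1)=M_n(B_n)-o(1).$$
Together with (12), this contradicts (10).

*Part (c).* The variances of $N_{01}(S_B)$ and $|S_B|$ are at most $nD_d=o(n^2)$. Since $\mathbb E|S_B|$ is of order $n$, we obtain $\mathrm{FDP}-m\mathrm{FDR}\xrightarrow{P}0$. The first claim now follows from (b), and the second from bounded convergence. ∎

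### Proof of Theorem 4

On $\mathcal E$, we have $\mathrm{FDP}\le\alpha-\gamma$, and elsewhere $\mathrm{FDP}\le1$. This proves (a).

For (b), put $\delta^\circ=I\{\tau_\infty<\alpha\}$ and $c=\mathbb E((\alpha-\tau_\infty)\delta^\circ)>0$.

*Upper bound.* Given a procedure, take its conditional probability of rejecting voxel $i$ given $Z$, translate this function so that $i$ moves to the origin, and average over $i\in\Lambda$. By stationarity, the resulting function $\delta_n$ satisfies
$$\mathbb EN_R=n\mathbb E\delta_n,\qquad\mathbb EN_{01}=n\mathbb E(\tau_\infty\delta_n).$$
The hypothesis gives $\mathbb E((\tau_\infty-\alpha)\delta_n)\le ct_n$ for some $0\le t_n\to0$. For large $n$, the function $(1-t_n)\delta_n+t_n\delta^\circ$ is then feasible in (6). Hence $(1-t_n)n^{-1}\mathbb EN_{11}\le\Pi(\alpha)$. By (a), this argument applies to $\hat S$ as well.

*Lower bound.* By the ergodic theorem, (B2) and (B3) hold almost surely, so Theorem 3 applies conditionally on $\beta$. For fixed $B\in\mathcal B(d,q)$, the ergodic theorem for $\beta$ and the conditional variance bound $nD_d$ then give
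$$\frac{|S_B|}n\xrightarrow{P}\mathbb P(Z_{W_d}\in B),\qquad\frac{\hat N_{01}(S_B)}n\xrightarrow{P}\mathbb P(H_0=0,Z_{W_d}\in B). \tag{13}$$
If $\mathbb P(H_0=0)<\alpha$, take $d=0$ and $B=\mathbb R$. Then $\hat S=\Lambda$ with probability tending to one, and the lower bound follows.

Otherwise, let $\delta$ be feasible in (6). Moving $\delta$ linearly toward 1 does not lower the objective, so we may assume that $\mathbb E((\tau_\infty-\alpha)\delta)=0$. The objective is then $(1-\alpha)\mathbb E\delta$. For $0<t<1$, the function $\delta_t=(1-t)\delta+t\delta^\circ$ satisfies the constraint strictly, and $\mathbb E\delta_t\ge\mathbb E\delta-t$.

The law of $Z$ is nonatomic. By Lyapunov's convexity theorem, there is an indicator function of $Z$ with the same integrals against $1$ and $\tau_\infty$ as $\delta_t$. Approximating its event by finite unions of finite-dimensional rectangles gives $d$, $q$ and $B\in\mathcal B(d,q)$ such that
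$$\mathbb P(H_0=0,Z_{W_d}\in B)<\alpha\mathbb P(Z_{W_d}\in B),\qquad\mathbb P(Z_{W_d}\in B)\ge\mathbb E\delta-2t.$$
By (13), $S_B$ satisfies (5) with probability tending to one. When it does and $\mathcal E$ holds,
$$N_{11}(\hat S)\ge(1-\alpha)|\hat S|\ge(1-\alpha)|S_B|.$$
Thus $\liminf_nn^{-1}\mathbb EN_{11}(\hat S)\ge(1-\alpha)(\mathbb E\delta-2t)$. Let $t\to0$, and take the supremum over $\delta$. ∎

### Proof of Theorem 5

The true pair is still a candidate, so the finite-sample proofs are unchanged. In Step 1 of the proof of Theorem 3(b), we still have $Q_n'\to Q=G*C$, and now $G(b_0=0)\ge\underline\pi$.

Let $N(\mu_n',\sigma_n'^2)$ be the marginal law of $C_n'$. The central marginal of $Q_n'$ dominates $\underline\pi-o(1)$ times this law. Tightness keeps $(\mu_n',\sigma_n')$ bounded, and continuity of the marginals of $Q$ keeps $\sigma_n'$ away from zero. Along a subsequence, we therefore obtain $G'*C'=G*C$, where $C'$ has $N(\mu',\sigma'^2)$ marginals and $G'(b_0=0)\ge\underline\pi$.

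Let $\varphi$ and $\varphi'$ be the characteristic functions of the central marginals of $G$ and $G'$. Then
$$\varphi(s)e^{\iota\mu_0s-\sigma_0^2s^2/2}=\varphi'(s)e^{\iota\mu's-\sigma'^2s^2/2}.$$
Both marginals have atoms. By the proof of Theorem 2, neither $\varphi$ nor $\varphi'$ tends to zero at infinity, which forces $\sigma'=\sigma_0$ (cf. the high-frequency argument of [27]).

The two marginals are thus translates of each other by $\mu'-\mu_0$, and each has mass at least $\underline\pi$ at zero. Under (i) or (iii), there is only one such atom. Under (ii), zero is the smallest support point of both. In each case $\mu'=\mu_0$.

After standardizing, the remaining steps apply, with only the density bound in Step 3 changed by a constant factor. For Theorem 4(b), the ergodic theorem shows that, almost surely, at least $\underline\pi n$ hypotheses are null for all large $n$. The same proof then applies. ∎

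### Proof of Theorem 6

*Identity (7).* The function $\Psi_A$ is the mixed derivative, in the coordinates of $A$, of the logarithm of the moment generating function of $Z_W$. It is evaluated with $s$ in coordinate $j$ and zero elsewhere. By independence, it is the sum of the corresponding functions for $\varepsilon$ and for $\Delta H$.

The noise term is entire, because $\mathbb Ee^{s\varepsilon_j}=e^{s^2/2}$ has no zeros. The closed disc bounded by $\Gamma$ contains no solution of $e^{\Delta s}=1$, so this term contributes nothing to (7).

The effect term is $\Delta^{|A|}R(e^{\Delta s})$, where $R(x)$ is a polynomial in the ratios
$$\frac{\mathbb E\big(x^{H_j}\prod_{l\in A'}H_l\big)}{\pi_0+\pi_1x},\qquad A'\subset A.$$
Thus $R$ is rational and bounded at infinity, and its only possible pole is $x^*=-\pi_0/\pi_1=e^{\Delta s^*}$. Its derivative at 1 is $\kappa_{A\cup\{j\}}$, by the definition of a joint cumulant. The residues of $R(x)/(x-1)^2$ sum to zero, so its residue at $x^*$ is $-\kappa_{A\cup\{j\}}$. The substitution $x=e^{\Delta s}$ is one-to-one on the disc, and it gives (7).

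*Rate of $\hat p$.* Suppose that $f$ is measurable and $|f(z)|\le Ke^{K|z|}$. Given $H$, the average of $f(Z_{i+W})$ over $\Lambda_d$ has variance $O(1/n)$, uniformly in $H$, by (A2) and Hölder's inequality. Its conditional mean is a fixed linear function of the pattern frequencies. Hence
$$n_d^{-1}\sum_{i\in\Lambda_d}f(Z_{i+W})=\mathbb Ef(Z_W)+O_P(n^{-1/2}). \tag{14}$$
The same holds if each summand is multiplied by $I\{H_i=0\}$, with the matching change on the right.

For $f(z)=e^{sz_j}\prod_{l\in A}z_l$, the variance bound and the coefficients of the linear function are bounded uniformly for $s$ in compact sets. Cauchy's formula on a circle larger than $\Gamma$ then gives $\sup_\Gamma|\hat m_A-m_A|=O_P(n^{-1/2})$. The function $m_\emptyset(s)=e^{s^2/2}(\pi_0+\pi_1e^{\Delta s})$ has no zero on $\Gamma$. Therefore $\hat p-p=O_P(n^{-1/2})$.

*Unbiasedness of $f_p$.* Note that $h-v=\Sigma_v|h-v|$, with absolute values taken coordinatewise. Collecting coefficients by means of (8), we obtain
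$$\sum_hp_hg_p(z+\Delta h)=\sum_v\sum_{a,h}p_hw_{v,a}I\{z+\Delta\Sigma_v(a+|h-v|)\in B\cap O_v\}=I\{z\in B\}.$$
Since $H$ and $\varepsilon$ are independent,
$$\mathbb Ef_p(Z_W)=\sum_{h:h_0=0}p_h\sum_{h'}p_{h'}\mathbb Eg_p(\varepsilon_W+\Delta h+\Delta h')=\mathbb P(H_0=0,Z_W\in B).$$
The expectations exist by the growth bound that follows.

*Plug-in error.* For $p'$ near $p$, the polynomials inverted in (8) are bounded away from zero on a fixed polydisc about the origin. Cauchy's estimates give $|w_{v,a}(p')|\le K^{|a|+1}$ and $|w_{v,a}(p')-w_{v,a}(p)|\le K^{|a|+1}|p'-p|$. Only terms with $a_l\le|z_l|/\Delta$ contribute to $g_p(z)$. So, with a larger $K$,
$$|g_p(z)|+|f_p(z)|\le Ke^{K|z|},\qquad|f_{p'}(z)-f_p(z)|\le Ke^{K|z|}|p'-p|.$$
By (14) and the rate of $\hat p$, both $\tilde N_{01}/n_d$ and $N_{01}(S_B)/n_d$ equal $\mathbb P(H_0=0,Z_W\in B)+O_P(n^{-1/2})$. Also, $|S_B|/n_d=\mathbb P(Z_W\in B)+O_P(n^{-1/2})$. Taking ratios proves the first assertion.

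*Lower bound.* In the independent case, given $Z$, the count $N_{01}(S_B)$ is a sum of independent Bernoulli variables. Its conditional variance is $\sum_{i\in S_B}\tau(Z_i)(1-\tau(Z_i))$, which, divided by $n$, converges in probability to a positive constant. By the Berry–Esseen theorem, no function of $Z$ is within $o_P(n^{1/2})$ of $N_{01}(S_B)$. ∎

## APPENDIX B
## PROOF OF LEMMA 7

Subtract from $F$ its Taylor polynomial of degree $r-1$, and divide by $z^r$. The result is entire and satisfies the hypotheses with $r=0$. If it is constant, then $F$ is a polynomial that is bounded on an unbounded set, so $F$ is constant. We may therefore assume that $r=0$. After rescaling $F$, the continuous subharmonic function $u=\log^+|F|$ satisfies $u(x+\iota y)\le cx^2$ and vanishes on the thick set $E$.

*Step 1: a local contraction.* Let $R=2T$, and let $D(x)$ be the closed disc of radius $R$ about a real point $x$. We claim that there is $\omega\in(0,1)$, not depending on $x$, such that
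$$u(x)\le(1-\omega)\max_{D(x)}u. \tag{15}$$

Choose a closed interval $J\subset E\cap[x-T,x+T]$ of length $h$. Let $V(z)=\int_J\mathcal G(z,t)\,dt$, where $\mathcal G$ is the Green function of the disc. The function $V$ is continuous, harmonic off $J$, and zero on the boundary circle. We have $\mathcal G(z,t)\le\log(4T/|z-t|)$, and $\mathcal G(x,t)\ge\log2$ for $t\in J$. Hence
$$V\le V^*:=2T(1+\log4),\qquad V(x)\ge h\log2.$$
Let $M=\max_{D(x)}u$. The function $u+MV/V^*$ is at most $M$ on the circle and on $J$, and it is subharmonic in the rest of the disc. By the maximum principle, it is at most $M$ at $x$. This gives (15) with $\omega=h\log2/V^*$.

*Step 2: comparison on sectors.* For $\lambda\ge1$, let $\Omega=\{x+\iota y:|y|\le\lambda|x|\}$. The real axis divides $\Omega$ into four sectors of opening $\vartheta=\arctan\lambda<\pi/2$. Choose $\rho\in(2,\pi/\vartheta)$, and put
$$w(z)=\frac{c(x^2-y^2)}{\lambda^2}+\frac{2c|xy|}{\lambda},\qquad g(z)=|z|^\rho\cos\Big(\rho\Big(\arctan\Big|\frac yx\Big|-\frac\vartheta2\Big)\Big),$$
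with $g(0)=0$. Both functions are continuous and nonnegative on $\Omega$, and harmonic inside each sector. On the rays $|y|=\lambda|x|$, we have $w\ge cx^2\ge u$. Also, $g\ge|z|^\rho\cos(\rho\vartheta/2)$, and this cosine is positive.

For $\eta>0$, the function $u-w-\eta g$ therefore tends to $-\infty$ in $\Omega$, and it attains its maximum $M_\eta$. By the maximum principle, it does so on one of the rays or at a real point $x$. On a ray, $M_\eta\le0$. At a real point with $|x|\le2R$, we have $M_\eta\le4cR^2$.

If $|x|>2R$, then $D(x)\subset\Omega$, and (15) gives
$$M_\eta+w(x)+\eta g(x)=u(x)\le(1-\omega)\Big(M_\eta+\max_{D(x)}w+\eta\max_{D(x)}g\Big).$$
Equivalently,
$$\omega M_\eta\le\Big[(1-\omega)\max_{D(x)}w-w(x)\Big]+\eta\Big[(1-\omega)\max_{D(x)}g-g(x)\Big].$$
With $\xi=|x|/\lambda$, the first bracket is at most
$$(1-\omega)c\{(\xi+R)^2+2R(\xi+R)\}-c\xi^2.$$
This quadratic in $\xi$ has leading coefficient $-\omega c$. It is thus bounded above by a constant $K_0$ that depends on $c$, $R$ and $\omega$, but not on $\lambda$. The second bracket is bounded above by a constant $K_\lambda$, because $\max_{D(x)}g/g(x)\to1$ as $|x|\to\infty$.

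In all cases, $M_\eta\le\max\{4cR^2,(K_0+\eta K_\lambda)/\omega\}$. Letting $\eta\to0$ gives
$$u\le w+\max\{4cR^2,K_0/\omega\}\quad\text{on }\Omega.$$
Now let $\lambda\to\infty$. Every point off the imaginary axis eventually lies in $\Omega$, and $w$ tends to zero at that point. By continuity, $u$ is bounded on the plane. Hence $F$ is constant, by Liouville's theorem. ∎
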